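\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\RSS}{RSS}
\newcommand{\E}{\mathbb{E}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\Sg}{\bm{\Sigma}}
\newcommand{\cond}{\hat{\Sg}^{\rm cond}}
\newcommand{\nwp}{\hat{\Sg}^{\rm NWP}}
\newcommand{\bA}{\bm{A}}\newcommand{\bB}{\bm{B}}\newcommand{\bE}{\bm{E}}
\newcommand{\bG}{\bm{G}}\newcommand{\bH}{\bm{H}}\newcommand{\bI}{\bm{I}}
\newcommand{\bL}{\bm{L}}\newcommand{\bM}{\bm{M}}\newcommand{\bQ}{\bm{Q}}
\newcommand{\bS}{\bm{S}}\newcommand{\bU}{\bm{U}}\newcommand{\bV}{\bm{V}}
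\newcommand{\bW}{\bm{W}}\newcommand{\bX}{\bm{X}}\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}\newcommand{\be}{\bm{e}}\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}\newcommand{\bw}{\bm{w}}\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}\newcommand{\bz}{\bm{z}}\newcommand{\bchi}{\bm{\chi}}
\newcommand{\bet}{\bm{\eta}}

\title{Conditional localization versus Schur products:\\
A comparison for arbitrary Gaussian covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ensemble data assimilation relies on covariance matrices estimated from few samples, usually by damping long-range correlations with a Schur product.
Webber and Morzfeld suggested that it should be more efficient to penalize \emph{conditional} correlations.
This work proves a form of their suggestion that holds for every positive definite covariance matrix, with no assumption of decay, stationarity, or good conditioning.
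The samples are Gaussian, the loss is Kullback--Leibler divergence, and the variables have arbitrary locations in $\mathbb{R}^D$ and arbitrary order.
There are two main findings, both for a class of compactly supported tapers that includes the Gaspari--Cohn kernel:
(i) accurate tapering forces the screening effect, since the error of the Vecchia approximation is at most a constant times the error of tapering, plus a term that is exponentially small in the ratio of their radii;
(ii) if the ensemble size $n$ exceeds a constant times the number of variables in a localization cube, a tuning-free maximum a posteriori estimator has at most $C\log^D n$ times the risk of any Schur product or hybrid estimator of that range, even one tuned using the true covariance.
A hybrid estimator attains the logarithmic factor.
In the opposite direction, the ratio of risks is unbounded.
\end{abstract}

\section{Introduction}

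This paper compares two ways of using spatial structure to estimate a large covariance matrix.
The motivation comes from numerical weather prediction (NWP), where the number of forecast variables $d$ dwarfs the ensemble size $n$.
The standard remedy is to multiply the sample covariance, entry by entry, by a taper that vanishes at large distances \cite{GC99,HM01}.
This Schur product is often blended with a static covariance to form a hybrid estimator \cite{HS00}.
The radius and the weights are found by tuning, which is costly.

A second remedy localizes conditional correlations.
Each variable is regressed on a few nearby variables that precede it in some ordering.
The idea goes back to Vecchia \cite{V88}, and it has been developed for covariance estimation \cite{WP03,BL08,V10,KK22} and for ensemble filters \cite{NSD18,D26}.
It works when nearby variables make distant ones nearly irrelevant, which is called the ``screening effect'' \cite{S02}.

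Webber and Morzfeld \cite{WM23} studied localization with Bayesian tools.
They showed that the Schur product is not the maximum a posteriori (MAP) estimator for a smooth prior, and they closed by suggesting that penalties on conditional correlations should be more efficient.
They gave no risk bound to support the suggestion.
There is, however, numerical evidence.
For Mat\'ern models, Vecchia approximations can beat tapering by orders of magnitude \cite{G18,KSGK24}.
In recent data assimilation experiments, the ranking depends on the correlation length and the ensemble size \cite{D26}.

Existing theory treats the two remedies under separate assumptions.
Exponential screening is known for well-conditioned banded matrices \cite{DMS84} and for Green's functions of elliptic operators \cite{SSO21,SKO21}, and the latter result yields estimation guarantees \cite{CS24}.
Verzelen's oracle inequality \cite{V10} needs no structural assumption, but it compares sparse regressions only with other sparse regressions.
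A forecaster who has a well-tuned Schur product, and who knows little else about the covariance, is left with a natural question:
``\emph{Is there a covariance matrix for which switching to conditional localization would be a serious mistake?}''

We show that there is not, up to a logarithmic factor and under two restrictions.
The competing estimator must use a compactly supported taper from a broad class, with any static term having the same range.
Also, $n$ must exceed a constant times the number of variables in one localization cube.
For Gaussian samples and Kullback--Leibler loss, we then prove that if the competitor has risk $\varepsilon$ per variable, a simple conditional estimator has risk at most
\[
C\,\varepsilon\,\log^D(2+1/\varepsilon).
\]
The constant does not depend on the covariance matrix, $d$, $n$, the radius, the locations, or the ordering.
The Laplacian kernel used in \cite{WM23} is covered with additional logarithmic factors.

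The core of the proof is a theorem about matrices, which needs no restriction on the number of variables per cube.
It says that any covariance matrix that is well approximated by its tapered version must exhibit the screening effect.
To our knowledge, neither this theorem nor the risk comparison has appeared before.
Two ideas in the proof come from numerical analysis: the cutoff iteration used to localize multiscale finite elements \cite{MP14}, and the local generalized eigenproblems used in domain decomposition \cite{SDHNPS14}.
In those works, stability comes from an underlying elliptic equation.
Here it comes from the taper, and the cost of the unstable directions is bounded by the taper's own loss.

Section~\ref{sec:review} reviews the estimators.
Section~\ref{sec:compare} states the comparison theorems.
Section~\ref{sec:examples} illustrates them with two explicit models.
Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:conclusions} concludes.

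Vectors and matrices are written in bold.
We write $|\bA|$ for the determinant, $\bA\circ\bB$ for the Schur product, $\|\bA\|$ and $\|\bA\|_{\rm F}$ for the spectral and Frobenius norms, and $\preceq$ for the positive semidefinite order.
We set $\langle\bv,\bw\rangle_{\bG}=\bv^T\bG\bw$, with norm $\|\bv\|_{\bG}$.
Constants $C_D,K_D,c_D>0$ depend only on the spatial dimension $D$.
Constants $C$ and $1/c$ may also depend on the taper constant $a$ of Definition~\ref{def:taper}, and they are always at most $C_Da^{-K_D}$.
Constants can change from line to line.

\section{A short review of localized estimators}\label{sec:review}

Let $\bx_1,\dots,\bx_n$ be independent copies of $\bm{\xi}\sim\mathcal{N}(\bm{0},\Sg)$, where $\Sg\in\mathbb{R}^{d\times d}$ is positive definite.
The sample covariance is $\bS=\frac1n\sum_t\bx_t\bx_t^T$.
Variable $i$ is located at $\bz_i\in\mathbb{R}^D$, and several variables may share a location.
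Distances are $d_{ij}=\|\bz_i-\bz_j\|_\infty$.
A matrix has \emph{range} $r$ if its $ij$ entry vanishes whenever $d_{ij}>r$.

We measure error by the Kullback--Leibler divergence of $\mathcal{N}(\bm0,\Sg)$ from $\mathcal{N}(\bm0,\bG)$,
\[
\KL(\Sg,\bG)=\frac12\sum_{j=1}^d h(\lambda_j),\qquad h(\lambda)=\lambda-1-\log\lambda,
\]
where $\lambda_j$ are the eigenvalues of $\bG^{-1}\Sg$.
The divergence is infinite if $\bG$ is singular.
The risk per variable is $\risk(\hat\Sg)=\frac1d\,\E\KL(\Sg,\hat\Sg)$.
This loss suits data assimilation.
By the chain rule, for any observing system, it bounds the average divergence of the true posterior from the posterior computed with $\hat\Sg$.

\subsection{Schur product and hybrid estimators}

Fix a radius $r>0$ and divide space into cubes of side $r$.
Variable $i$ lies in cube $k(i)=\lfloor\bz_i/r\rfloor\in\mathbb{Z}^D$.
Define
\[
J_k=\{i:k(i)=k\},\qquad I_k=\{i:\|k(i)-k\|_\infty\le1\}.
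\]
Let $b_k$ be the number of variables in $J_k$, and set
\[
b=\max_k b_k,\qquad \bar b=\frac1d\sum_k b_k^2\in[1,b].
\]

\begin{definition}\label{def:taper}
Let $0<a\le1$.
A symmetric matrix $\bL$ of range $r$ is an \emph{$(r,a)$-taper} if there are vectors $\bchi_k\in\mathbb{R}^d$, $k\in\mathbb{Z}^D$, such that $\bchi_k$ vanishes outside $I_k$, the entries of $\bchi_k$ on $J_k$ are at least $a$, and
\[
\sum_k\bchi_k=\bm1,\qquad \bL\succeq a\sum_k\bchi_k\bchi_k^T .
\]
\end{definition}

The definition covers the usual compactly supported choices.
Block localization, with $\bL_{ij}=1$ if $k(i)=k(j)$ and $\bL_{ij}=0$ otherwise, has $a=1$.
Every nonzero, nonnegative, continuous, positive definite kernel supported in $[-1,1]^D$ gives a taper when rescaled to radius $r$, and $a$ depends only on the kernel (Proposition~\ref{prop:kernel}).
This includes the Gaspari--Cohn kernel for $D\le3$.
Multiplying $\bL$ by $\gamma>0$ replaces $a$ by $a\min(\gamma,1)$.
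Adding a positive semidefinite matrix of range $r$, such as a second taper with a shorter radius, preserves $a$.

We call
\begin{equation}\label{eq:nwp}
\nwp=\bL\circ\bS+\bB
\end{equation}
an \emph{NWP estimator} if $\bL$ is an $(r,a)$-taper and $\bB\succeq\bm0$ has range $r$.
The case $\bB=\bm0$ is the Schur product estimator.
The parameters $r$, $\bL$, and $\bB$ cannot depend on the sample, but they can depend on $\Sg$ and $n$ in any way.
In particular, we allow perfect offline tuning.

\subsection{The conditional estimator}

The \emph{predecessors} of variable $i$ are the variables $j<i$.
Sort them by distance from $\bz_i$, breaking ties by index.
We model $\xi_i$ as a linear combination of its $p$ nearest predecessors plus independent Gaussian noise, where $p$ belongs to
\[
\mathcal{P}_i=\bigl\{\min(p,i-1):\ p\in\{0,1,2,4,8,\dots\},\ p\le n/4\bigr\}.
\]
Omitting a predecessor sets its conditional correlation with $\xi_i$, given the other predecessors, to zero.

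Take a prior that is independent over $i$, gives weight $e^{-p}$ to the choice $p$, and is flat in the coefficients and the noise variance.
Let $\RSS_p$ be the residual sum of squares in the regression with $p$ predecessors.
The posterior density is maximized by
\begin{equation}\label{eq:aic}
\hat p=\mathop{\rm arg\,min}_{p\in\mathcal{P}_i}\Bigl\{\log\RSS_p+\frac{2p}{n}\Bigr\},
\end{equation}
together with the least squares coefficients and the variance $\RSS_{\hat p}/n$.
The $d$ fitted regressions define a positive definite covariance matrix, which we call $\cond$.

The estimator is not new.
Equation~\eqref{eq:aic} is Akaike's criterion, and $\cond$ is a spatial version of adaptive Cholesky banding \cite{WP03,V10}.
It has no length scale to tune.
Once the neighbors are found, its sparse factors can be computed in $\mathcal{O}(dn^3)$ operations.

\section{Comparing the two forms of localization}\label{sec:compare}

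\subsection{Accurate tapering forces screening}

The information that variable $i$ loses by ignoring predecessors beyond distance $R$ is
\[
\beta_i(R)=\frac12\log\frac{\Var[\xi_i\mid \xi_j:\ j<i,\ d_{ij}\le R]}{\Var[\xi_i\mid \xi_j:\ j<i]}.
\]
The sum $\sum_i\beta_i(R)$ is the Kullback--Leibler error of the Vecchia approximation with radius $R$ \cite{G18,SKO21}.

\begin{theorem}\label{thm:screen}
Let $\Sg$ be positive definite, let $\bL$ be an $(r,a)$-taper, and let $\bB\succeq\bm0$ have range $r$.
For any locations, any ordering, and any $R\ge4r$,
\[
\sum_{i=1}^d\beta_i(R)\le C\,\KL(\Sg,\bL\circ\Sg+\bB)+C\,d\,e^{-cR/r}.
\]
\end{theorem}

Finite range alone does not imply exponential screening.
For example, the sequence $\xi_i=g_i-g_{i-1}$, with independent standard Gaussians $g_i$, has range one, yet $\beta_i(R)$ is of order $1/R$ for $i\gg R\ge1$.
The proof must therefore use more than the sparsity of $\bG=\bL\circ\Sg+\bB$.

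The extra information is that a vector $\bv$ can be split into local pieces $\bchi_k\circ\bv$ whose total $\Sg$-energy is at most $\|\bv\|_{\bG}^2/a$.
If the $\bG$-energy of the pieces obeyed a similar bound, regression coefficients would decay exponentially.
Such a bound can fail in directions where $\bG$ is locally much larger than $\Sg$.
We repair $\bG$ in those directions, and we show that the repair changes $\log|\bG|$ by at most $C\KL(\Sg,\bG)$.
This determinant is a sum over Cholesky pivots, which is why the argument works for every ordering.

\subsection{The risk comparison}

Our main result includes the sampling error of both estimators.

\begin{theorem}\label{thm:main}
Let $\Sg$ be positive definite, with any locations and any ordering.
Let $\nwp$ be an NWP estimator \eqref{eq:nwp} with $n\ge8\cdot9^D\,b$, and set $\varepsilon=\risk(\nwp)$.
Then $\varepsilon\ge c\,\bar b/n$, and
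\[
\risk(\cond)\le C\,\varepsilon\,\log^D(2+1/\varepsilon).
\]
In particular, $\risk(\cond)\le C\log^D(n)\,\risk(\nwp)$.
\end{theorem}

The estimator $\cond$ does not depend on $r$, $\bL$, or $\bB$.
Thus a single estimator competes with all these tuning choices at once, for each individual $\Sg$.
The bound is purely multiplicative because of the first assertion, which says that no covariance matrix and no static term can hide the sampling error of a Schur product.
We have not optimized the constants.

The Laplacian kernel is not compactly supported, but it is close to a taper in the semidefinite order.

\begin{corollary}\label{cor:laplace}
Let $\bL_{ij}=\exp(-\|\bz_i-\bz_j\|_2/\ell)$, and compute $b$ using cubes of side $\ell$.
If $n\ge2$ and $n\ge C_D\,b\log^Dn$, then every positive definite $\Sg$ satisfies
\[
\risk(\cond)\le C_D\log^{K_D}(n)\,\risk(\bL\circ\bS).
\]
\end{corollary}

\section{Two illustrations}\label{sec:examples}

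\subsection{The comparison cannot be reversed}

The first model is the one-dimensional Laplacian covariance, which \cite{WM23} used to motivate conditional penalties.

\begin{proposition}\label{prop:gain}
Let $D=1$, $\bz_i=i$, $d\ge n\ge72$, and $\Sg_{ij}=e^{-|i-j|/\ell_0}$.
Then $\risk(\cond)\le C/n$ for every $\ell_0>0$.
Fix $a$, and let $\varepsilon_*$ be the infimum of the risks of the NWP estimators allowed in Theorem~\ref{thm:main}.
Then $\varepsilon_*\ge c/\sqrt n$ when $\ell_0\ge\sqrt n$, and $\varepsilon_*\to\infty$ as $\ell_0\to\infty$ with $n$ and $d$ fixed.
\end{proposition}

Conditional localization can therefore win by an arbitrarily large factor, while Theorem~\ref{thm:main} limits how much it can lose.

\subsection{The logarithm is attained}

The second model favors the hybrid estimator, because its correlations vanish beyond nearest neighbors.

\begin{proposition}\label{prop:sharp}
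Let the locations be $\{1,\dots,N\}^D$ in lexicographic order, with $d=N^D\ge n\ge C_D$.
Let $\Sg=\bI-\bm N/(8D)$, where $\bm N$ is the nearest-neighbor adjacency matrix of the grid.
There is an NWP estimator with $r=1$, $a=1/2$, and $b=1$ such that
\[
\risk(\nwp)\le\frac{C_D}{n},\qquad \risk(\cond)\ge\frac{c_D\log^Dn}{n}.
\]
\end{proposition}

The same model shows that Theorem~\ref{thm:main} needs some restriction on $b$.
Put all the variables in one cube, and take $\bL=\bm1\bm1^T$ and $\bB=\Sg$.
Then $2\KL(\Sg,\nwp)\le\log|\bI+\Sg^{-1}\bS|$.
Since $\bS$ has rank at most $n$, Jensen's inequality gives $\risk(\nwp)\le\frac{n}{2d}\log(1+d/n)$.
This tends to zero as $d\to\infty$, while $\risk(\cond)$ does not.

\section{Properties of the NWP and conditional estimators}\label{sec:proofs}

We use three elementary facts.
First, $\KL$ is invariant under a change of coordinates, and it cannot increase when we pass to principal submatrices or add the identity to both arguments.
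Second, if $\bG$ is block diagonal with blocks $\bG_j$, then
\begin{equation}\label{eq:blocks}
\KL(\Sg,\bG)=\sum_j\KL(\Sg_j,\bG_j)+\frac12\log\frac{\prod_j|\Sg_j|}{|\Sg|},
\end{equation}
and both terms are nonnegative.
Third, with $\log_+=\max(\log,0)$,
\begin{equation}\label{eq:h}
\begin{gathered}
h(\lambda)\ge\tfrac14\min\{(\lambda-1)^2,|\lambda-1|\},\qquad \lambda\le2+2h(\lambda),\\
\log_+(\lambda/2)\le h(\lambda),\qquad \log_+\bigl(1/(2\lambda)\bigr)\le2h(\lambda).
\end{gathered}
\end{equation}
We also use standard chi-square tail bounds and Wishart moments \cite{M82}.

\subsection{Tapers and screening}

\begin{proposition}\label{prop:kernel}
Let $\phi\ge0$ be a nonzero, continuous, positive definite function supported in $[-1,1]^D$.
Set
\[
\mu=\int\phi,\qquad \mu_0=\min_{\bz\in[0,1]^D}\int_{[0,1]^D}\phi(\bz-\by)\,d\by>0.
\]
Then $\bL_{ij}=\phi((\bz_i-\bz_j)/r)$ is an $(r,a)$-taper with $a=\min\{1,\mu,\mu_0/\mu\}$.
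\end{proposition}

\begin{proof}
Rescale so that $r=1$, and let $\bchi_k(i)=\mu^{-1}\int_{k+[0,1)^D}\phi(\bz_i-\by)\,d\by$.
These vectors sum to $\bm1$, vanish outside $I_k$, and are at least $\mu_0/\mu$ on $J_k$.
The Fourier transform of $\phi$ satisfies $0\le\hat\phi\le\mu$.
By the Cauchy--Schwarz inequality and Plancherel's theorem,
\[
\sum_k(\bchi_k^T\bv)^2\le\frac1{\mu^2}\int\Bigl(\sum_i\bv_i\phi(\bz_i-\by)\Bigr)^2d\by
=\frac{1}{\mu^2(2\pi)^D}\int\Bigl|\sum_j\bv_je^{\mathrm{i}\bm\omega\cdot\bz_j}\Bigr|^2\hat\phi(\bm\omega)^2\,d\bm\omega
\le\frac{\bv^T\bL\bv}{\mu}.\qedhere
\]
\end{proof}

For the rest of this subsection, let $\bA\succeq\bm0$ be any matrix and let $\bG=\bL\circ\bA+\bB$.
We will take $\bA=\Sg$ and $\bA=\bS$.
Write $\bX_k=\operatorname{diag}(\bchi_k)$.
Let $\Sg_k,\bA_k,\bG_k$ be the principal submatrices on $I_k$, padded with zeros when they multiply $\bX_k$.
Empty sets $I_k$ are ignored.
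Define
\[
\mathcal{K}=\KL(\Sg,\bG)+\sum_k\KL(\Sg_k,\bA_k),\qquad \Lambda=4/a.
\]
Since $\bG$ has range $r$, the sets $I_k$ and $I_l$ are disjoint and $\bG$-orthogonal when $\|k-l\|_\infty\ge4$.
Hence, for any set $\mathcal{A}$ of cubes,
\begin{equation}\label{eq:overlap}
\Bigl\|\sum_{k\in\mathcal{A}}\bX_k\bv\Bigr\|_{\bG}^2\le7^D\sum_{k\in\mathcal{A}}\|\bX_k\bv\|_{\bG}^2 .
\end{equation}

The next proposition constructs the repair.

\begin{proposition}\label{prop:repair}
If $\mathcal{K}<\infty$, there are matrices $\bm0\prec\bH_k\preceq\bG_k$ such that
\begin{equation}\label{eq:stable}
\sum_k\bX_k\bH_k\bX_k\preceq\Lambda\bG,
\end{equation}
and such that $\bE=\sum_k\bX_k(\bG_k-\bH_k)\bX_k$ satisfies
\[
\Delta:=\log|\bG+\bE/\Lambda|-\log|\bG|\le C\mathcal{K}.
\]
\end{proposition}

\begin{proof}
The matrices $\bA_k$ and $\bG_k$ are positive definite.
Choose a basis in which $\bA_k=\bI$ and $\bG_k=\operatorname{diag}(\mu_j)$, and set $\bH_k=\operatorname{diag}(\min\{\mu_j,4\})$ in this basis.
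Then $\bH_k\preceq4\bA_k$, so the Schur product theorem gives
\[
\bM_0:=\sum_k\bX_k\bH_k\bX_k\preceq4\Bigl(\sum_k\bchi_k\bchi_k^T\Bigr)\circ\bA\preceq\Lambda\,\bL\circ\bA\preceq\Lambda\bG.
\]

The $\mu_j$ are the squared singular values of $(\bA_k^{-1/2}\Sg_k^{1/2})(\Sg_k^{-1/2}\bG_k^{1/2})$.
Horn's inequality \cite[Sec.~3.3]{HJ91} says that the product of the $q$ largest singular values is submultiplicative, for every $q$.
Together with \eqref{eq:h}, this yields
\begin{align*}
\log\frac{|\bG_k|}{|\bH_k|}=\sum_j\log_+\frac{\mu_j}4
&\le\sum_j\log_+\frac{\lambda_j(\bA_k^{-1}\Sg_k)}2+\sum_j\log_+\frac{\lambda_j(\Sg_k^{-1}\bG_k)}2\\
&\le2\KL(\Sg_k,\bA_k)+4\KL(\Sg_k,\bG_k).
\end{align*}
Group the cubes by their residues modulo $4$.
The matrix $\bG$ is block diagonal on the union of the sets $I_k$ in one group, so \eqref{eq:blocks} gives $\sum_k\KL(\Sg_k,\bG_k)\le4^D\KL(\Sg,\bG)$.
Therefore $\sum_k\log(|\bG_k|/|\bH_k|)\le C\mathcal{K}$.

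The map $\bm\Phi\bv=(\bX_k\bv)_k$ is injective because $\sum_k\bX_k=\bI$.
We have $\bM_0=\bm\Phi^T(\bigoplus\bH_k)\bm\Phi$ and $\bM_0+\bE=\bm\Phi^T(\bigoplus\bG_k)\bm\Phi$.
By the Courant--Fischer theorem, the $j$th largest eigenvalue of $\bM_0^{-1}(\bM_0+\bE)$ is at most the $j$th largest eigenvalue of $\bigoplus\bH_k^{-1}\bG_k$.
All the latter eigenvalues are at least one.
Since $\bM\mapsto|\bM+\bE|/|\bM|$ is decreasing in the semidefinite order,
\[
\Delta=\log\frac{|\Lambda\bG+\bE|}{|\Lambda\bG|}\le\log\frac{|\bM_0+\bE|}{|\bM_0|}\le\sum_k\log\frac{|\bG_k|}{|\bH_k|}\le C\mathcal{K}.\qedhere
\]
\end{proof}

We now prove a stronger form of Theorem~\ref{thm:screen}, in which some variables may use a smaller radius.
The theorem is the case $\bA=\Sg$, $F=\emptyset$, and $m=\lfloor R/(2r)\rfloor$.

\begin{proposition}\label{prop:screen}
For any integer $m\ge2$ and any set $F$ of variables,
\[
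\sum_{i\notin F}\beta_i(2mr)+\sum_{i\in F}\beta_i(4r)\le C\bigl(\mathcal{K}+\#F+d\,e^{-cm}\bigr).
\]
\end{proposition}

\begin{proof}
Assume $\mathcal{K}<\infty$, and set $\bG'=\bG+\bE/\Lambda$.
We truncate the inverse Cholesky factor of $\bG'$ in four steps.

\emph{Step 1: The columns of the factor.}
Let $\bU$ be upper triangular with positive diagonal and $\bU^T\bG'\bU=\bI$, and call its columns $\bu_i$.
Let $g_i$ be the minimum of $\|\bv\|_{\bG}^2$ over vectors supported on $\{1,\dots,i\}$ with $i$th entry one.
Define $g_i'$ in the same way using $\bG'$.
These numbers are the Cholesky pivots, so $\delta_i:=1-g_i/g_i'$ satisfies
\[
\delta_i\ge0,\qquad\sum_i\delta_i\le\sum_i\log(g_i'/g_i)=\Delta.
\]
The $i$th entry of $\bu_i$ is $(g_i')^{-1/2}$.
Consequently, the $\bG$-orthogonal projection of $\bu_i$ onto the vectors supported on $\{1,\dots,i-1\}$ has squared norm $\|\bu_i\|_{\bG}^2-g_i/g_i'$.
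Since $\|\bu_i\|_{\bG}\le\|\bu_i\|_{\bG'}=1$, we obtain
\begin{equation}\label{eq:almost}
1-\|\bu_i\|_{\bG}^2\le\delta_i,\qquad
\bu_i^T\bE\bu_i\le\Lambda\delta_i,\qquad
|\langle\bw,\bu_i\rangle_{\bG}|\le\sqrt{\delta_i}\,\|\bw\|_{\bG}
\end{equation}
for every $\bw$ supported on $\{1,\dots,i-1\}$.
Also, \eqref{eq:stable} implies that every vector $\bv$ satisfies
\begin{equation}\label{eq:split}
\sum_k\|\bX_k\bv\|_{\bG}^2\le\Lambda\|\bv\|_{\bG}^2+\bv^T\bE\bv=\Lambda\|\bv\|_{\bG'}^2.
\end{equation}

\emph{Step 2: Decay of each column.}
Partition $\mathbb{Z}^D$ into the boxes $mp+\{0,\dots,m-1\}^D$, $p\in\mathbb{Z}^D$.
Fix $i$, let $P$ be the box containing $k(i)$, and let $\nu(k)$ be the $\ell_\infty$ distance from $k$ to $P$.
Define
\[
\bet_s=\sum_{\nu(k)\ge s}\bX_k,\qquad T_s=\sum_{\nu(k)\ge s}\|\bX_k\bu_i\|_{\bG}^2 .
\]
By \eqref{eq:split}, $T_0\le\Lambda$.
For $s\ge2$, the vector $\bet_s\bu_i$ is supported on $\{1,\dots,i-1\}$.
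For $s\ge3$, write
\[
\|\bet_s\bu_i\|_{\bG}^2=\langle\bet_s\bu_i,\bu_i\rangle_{\bG}-\sum_{\nu(k)\ge s>\nu(l)}\langle\bX_k\bu_i,\bX_l\bu_i\rangle_{\bG}.
\]
The first term is at most $\frac12\delta_i+\frac12\|\bet_s\bu_i\|_{\bG}^2$ by \eqref{eq:almost}.
A pair contributes to the sum only if $\|k-l\|_\infty\le3$.
Both cubes then have $s-3\le\nu\le s+2$, and each cube occurs in at most $7^D$ such pairs.
Therefore
\begin{equation}\label{eq:cacc}
\|\bet_s\bu_i\|_{\bG}^2\le\delta_i+7^D(T_{s-3}-T_{s+3}).
\end{equation}

If $\nu(k)\ge s+3$, then $\bet_s$ equals one on $I_k$, so $\bX_k\bu_i=\bX_k\bet_s\bu_i$.
Split $\bG_k=\bH_k+(\bG_k-\bH_k)$ in each term of $T_{s+3}$.
Using \eqref{eq:stable}, \eqref{eq:almost}, and \eqref{eq:cacc}, we find
\[
T_{s+3}\le\Lambda\|\bet_s\bu_i\|_{\bG}^2+\bu_i^T\bE\bu_i\le2\Lambda\delta_i+7^D\Lambda\,(T_{s-3}-T_{s+3}).
\]
With $\theta=7^D\Lambda/(1+7^D\Lambda)$, this rearranges to
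\[
T_{s+3}-2\Lambda\delta_i\le\theta\,(T_{s-3}-2\Lambda\delta_i).
\]
Iteration gives $T_m\le2\Lambda\delta_i+\Lambda\theta^{\lfloor m/6\rfloor}$.

Set $\bw_i=\bet_m\bu_i$ and $\bv_i=\bu_i-\bw_i$.
By \eqref{eq:overlap}, $\|\bw_i\|_{\bG}^2\le C(\delta_i+e^{-cm})$.
The vector $\bv_i$ has the same $i$th entry as $\bu_i$.
It is supported on variables $j\le i$ whose cubes lie within distance $m$ of $P$, and these satisfy $d_{ij}\le2mr$.

For $i\in F$, use the same construction with $2$ in place of $m$.
Then $\|\bw_i\|_{\bG}^2\le7^D\Lambda$.
Let $\bV$ and $\bW$ have columns $\bv_i$ and $\bw_i$, and let a tilde denote left multiplication by $\bG^{1/2}$.
We have shown that
\begin{equation}\label{eq:W}
\|\tilde\bW\|_{\rm F}^2\le C\bigl(\Delta+\#F+d\,e^{-cm}\bigr).
\end{equation}

\emph{Step 3: A spectral norm bound.}
Let $\bm\alpha\in\mathbb{R}^d$ vanish on $F$, and let $\bm\alpha_P$ be its restriction to the variables in box $P$.
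These variables share the same cutoff $\bet_m$, so $\bV\bm\alpha_P=(\bI-\bet_m)\bU\bm\alpha_P$.
By \eqref{eq:overlap} and \eqref{eq:split},
\[
\|\bV\bm\alpha_P\|_{\bG}^2\le7^D\Lambda\|\bU\bm\alpha_P\|_{\bG'}^2=7^D\Lambda\|\bm\alpha_P\|_2^2.
\]
Boxes whose indices $p$ differ by at least $4$ in some coordinate give $\bG$-orthogonal vectors.
Hence $\|\bV\bm\alpha\|_{\bG}^2\le49^D\Lambda\|\bm\alpha\|_2^2$.
The same argument applies when $\bm\alpha$ is supported on $F$, so $\|\tilde\bV\|\le C$.

\emph{Step 4: Returning to the true covariance.}
Set $\bZ=\bG^{-1/2}\Sg\bG^{-1/2}-\bI$ and $\bM=\tilde\bV\tilde\bV^T-\bI$.
Since $|\bV\bV^T|=1/|\bG'|$, direct substitution gives
\begin{equation}\label{eq:identity}
2\KL\bigl(\Sg,(\bV\bV^T)^{-1}\bigr)=2\KL(\Sg,\bG)+\Delta+\tr\bM+\tr(\bM\bZ).
\end{equation}
By \eqref{eq:almost},
\[
\tr\bM=\sum_i\bigl(\|\bu_i-\bw_i\|_{\bG}^2-1\bigr)\le\sum_i\bigl(2\sqrt{\delta_i}\|\bw_i\|_{\bG}+\|\bw_i\|_{\bG}^2\bigr)\le\Delta+2\|\tilde\bW\|_{\rm F}^2.
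\]
Next, $\bm0\preceq\tilde\bU\tilde\bU^T\preceq\bI$, so $\|\bI-\tilde\bU\tilde\bU^T\|_{\rm F}^2\le\tr(\bI-\tilde\bU\tilde\bU^T)\le\Delta$.
We also have
\[
\bM=(\tilde\bU\tilde\bU^T-\bI)-\tilde\bW\tilde\bV^T-\tilde\bU\tilde\bW^T.
\]
Step 3 now gives $\|\bM\|_{\rm F}^2\le C(\Delta+\|\tilde\bW\|_{\rm F}^2)$ and $\|\bM\|\le C$.
Work in an eigenbasis of $\bZ$, whose eigenvalues are $\zeta_j>-1$.
By \eqref{eq:h},
\[
\tr(\bM\bZ)\le\frac12\|\bM\|_{\rm F}^2+\frac12\sum_{|\zeta_j|\le1}\zeta_j^2+\|\bM\|\sum_{\zeta_j>1}\zeta_j\le\frac12\|\bM\|_{\rm F}^2+C\KL(\Sg,\bG).
\]
By \eqref{eq:W} and Proposition~\ref{prop:repair}, the right side of \eqref{eq:identity} is thus at most $C(\mathcal{K}+\#F+de^{-cm})$.

Last, let $\sigma_{i*}^2=\Var[\xi_i\mid\xi_j:j<i]$, so that $|\Sg|=\prod_i\sigma_{i*}^2$.
The left side of \eqref{eq:identity} equals
\[
\sum_i\Bigl(\|\bv_i\|_{\Sg}^2-1-\log(\bV_{ii}^2\sigma_{i*}^2)\Bigr)\ge\sum_i\log\frac{\|\bv_i/\bV_{ii}\|_{\Sg}^2}{\sigma_{i*}^2}.
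\]
Because of the support of $\bv_i$, the $i$th term on the right is at least $2\beta_i(2mr)$ for $i\notin F$, and at least $2\beta_i(4r)$ for $i\in F$.
\end{proof}

\subsection{Sampling error}

\begin{proposition}\label{prop:variance}
If $n\ge4b$, then every NWP estimator satisfies $\risk(\nwp)\ge c\,\bar b/n$, for every $\Sg$.
\end{proposition}

\begin{proof}
Group the cubes by their residues modulo $2$.
By \eqref{eq:blocks}, the divergences on the sets $J_k$ sum to at most $2^D\KL(\Sg,\nwp)$.
Fix a nonempty $J_k$, set $q=b_k$, and restrict all vectors and matrices to $J_k$.
Call the restricted estimator $\bG$.
It suffices to prove that $\kappa:=\E\KL(\Sg,\bG)\ge cq^2/n$.
We may assume $\kappa\le q$.

First consider one variable $i$.
The ratio $\bG_{ii}/\Sg_{ii}$ is a constant plus $\bL_{ii}\chi_n^2/n$, where $\bL_{ii}\ge a^3$.
Its density is at most $C\sqrt n$, so it differs from one by at least $c/\sqrt n$ with probability at least $1/2$.
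By \eqref{eq:h}, $\kappa\ge c/n$.
This settles the case $q\le C$.

For larger $q$, write
\[
\bG=\bB+\frac1n\sum_t\bY_t,\qquad \bY_t=\bL\circ\bx_t\bx_t^T\succeq\by_t\by_t^T,\qquad \by_t=\sqrt a\,\bchi_k\circ\bx_t.
\]
Change coordinates so that $\by_t\sim\mathcal{N}(\bm0,\bI)$.
Since $\bchi_k\ge a$ on $J_k$, the new coordinates satisfy $|\Sg|\le a^{-3q}$.
Define
\[
\bW=\frac1n\sum_t\by_t\by_t^T\preceq\bG,\qquad \bQ=(\bI+\bG)^{-1},\qquad \bQ_t=(\bI+\bG-\bY_t/n)^{-1}.
\]
We will bound $\E\tr((\bI-\bW)\bQ)$ from below and from above.

The definition of $\KL$ gives $\E\log|\bG|\le\log|\Sg|+2\kappa+q$.
Also,
\[
\E\log|\bI+\bG^{-1}|\le\E\tr\bW^{-1}=\frac{nq}{n-q-1}\le2q.
\]
Hence $\E\log|\bQ|\ge-q(3\log(1/a)+5)$.
The arithmetic--geometric mean inequality and Jensen's inequality give $\E\tr\bQ\ge e^{-5}a^3q$.
Since $\bQ\preceq\bQ_t\preceq\bI$, the number $\tau=\E\tr\bQ_1$ lies between $e^{-5}a^3q$ and $q$.
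Moreover,
\[
\tr(\bQ_t-\bQ)=\tr\bigl[\bQ_t(\bI-\bQ_t^{-1/2}\bQ\bQ_t^{-1/2})\bigr]\le\tr(\bI-\bQ_t^{-1}\bQ)=\tfrac1n\tr(\bY_t\bQ).
\]
The sum over $t$ of the right side is at most $\tr(\bG\bQ)\le q$.
By symmetry, $\E\tr\bQ\ge\tau-q/n$.

The variable $\omega=\by_1^T\bQ_1\by_1$ has mean $\tau$, because $\bQ_1$ is independent of $\by_1$.
We have $\bQ\preceq(\bQ_1^{-1}+\by_1\by_1^T/n)^{-1}$.
The Sherman--Morrison formula and Jensen's inequality yield
\[
\E\tr(\bW\bQ)=\E\,\by_1^T\bQ\by_1\le\E\frac{\omega}{1+\omega/n}\le\tau-\frac{\tau^2}{n+\tau}.
\]
Consequently, when $q\ge C$,
\begin{equation}\label{eq:lower}
\E\tr((\bI-\bW)\bQ)\ge\frac{\tau^2}{2n}-\frac qn\ge\frac{cq^2}n.
\end{equation}

For the upper bound, let $\bQ_*=(\bI+\Sg)^{-1}$.
The function $-\log|\cdot|$ is $1$-strongly convex in the Frobenius norm on $\{\bm0\prec\bQ\preceq\bI\}$.
Therefore
\[
\tfrac14\|\bQ-\bQ_*\|_{\rm F}^2\le\KL(\bI+\Sg,\bI+\bG)\le\KL(\Sg,\bG).
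\]
Since $\E\bW=\bI$ and $\E\|\bI-\bW\|_{\rm F}^2=q(q+1)/n$, the Cauchy--Schwarz inequality gives
\[
\E\tr((\bI-\bW)\bQ)=\E\tr\bigl((\bI-\bW)(\bQ-\bQ_*)\bigr)\le2\sqrt{\kappa\,q(q+1)/n}.
\]
Comparison with \eqref{eq:lower} proves $\kappa\ge cq^2/n$.
\end{proof}

The next result is a variant of Verzelen's oracle inequality \cite[Thm.~4.4]{V10}.
That inequality has a remainder that grows with $\KL(\Sg,\bI)$.
We need a bound that is uniform in $\Sg$, so we give a direct proof for our list of models.

\begin{proposition}\label{prop:oracle}
Let $n\ge16$.
Suppose each variable $i$ has $q_i\le n/8$ predecessors within distance $R_i$.
Then, with an absolute constant $C$,
\[
\E\KL(\Sg,\cond)\le C\sum_i\Bigl(\beta_i(R_i)+\frac{q_i+1}n\Bigr).
\]
\end{proposition}

\begin{proof}
Fix $i$.
Let $\sigma_p^2$ be the conditional variance of $\xi_i$ given its $p$ nearest predecessors, and let $\alpha_p=\log(\sigma_p^2/\sigma_{i*}^2)$.
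This sequence is nonnegative and nonincreasing.
The least squares fit with $p$ predecessors has $\RSS_p=n\sigma_p^2U_p$ and mean square prediction error $\sigma_p^2(1+Z_p)$.
Here $U_p\sim\chi^2_{n-p}/n$, and $Z_p$ is distributed as a ratio $\chi_p^2/\chi^2_{n-p+1}$ of independent variables, with $Z_0=0$.
By the chain rule, variable $i$ contributes
\begin{equation}\label{eq:site}
\tfrac12(\alpha_{\hat p}+\Gamma_{\hat p}),\qquad \Gamma_p=h(1/U_p)+Z_p/U_p,
\end{equation}
to $\KL(\Sg,\cond)$.
Since $h(1/U)\le(U-1)^2/U$, H\"older's inequality and chi-square moments give
\begin{equation}\label{eq:moment}
(\E\Gamma_p^2)^{1/2}\le C(p+1)/n\qquad\text{for }p\le n/4.
\end{equation}
Choose $q\in\mathcal{P}_i$ with $q_i\le q\le2q_i$, so that $\alpha_q\le2\beta_i(R_i)$.
Let $\be_p\in\mathbb{R}^n$ contain the residuals of the samples under the true regression coefficients.
Let $\bm\Pi_p$ project onto the span of the first $p$ regressors in $\mathbb{R}^n$.

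\emph{Too few predecessors.}
Let $p<q$ and $\rho=\sigma_p^2/\sigma_q^2$, and suppose $\log\rho>4q/n$.
If $\hat p=p$, then \eqref{eq:aic} implies $\RSS_p\le\sqrt\rho\,\RSS_q$, and hence
\[
\|(\bI-\bm\Pi_p)\be_p\|_2^2\le\sqrt\rho\,\|(\bI-\bm\Pi_p)\be_q\|_2^2.
\]
The pair $(\be_p,\be_q)$ is independent of $\bm\Pi_p$.
Thus the event says that a sum of $n-p$ independent copies of $(g+\sqrt{\rho-1}\,g')^2-\sqrt\rho\,g^2$ is nonpositive, where $g,g'$ are independent standard Gaussians.
This quadratic form has trace $\rho-\sqrt\rho$ and determinant $-\sqrt\rho(\rho-1)$.
Chernoff's bound gives
\[
\mathbb{P}(\hat p=p)\le\Bigl(1+\frac{(\rho-\sqrt\rho)^2}{4\sqrt\rho(\rho-1)}\Bigr)^{-(n-p)/2}
\le\Bigl(1+\frac{\sqrt\rho-1}8\Bigr)^{-(n-p)/2}\le\rho^{-(n-p)/32}.
\]
Therefore $\log\rho\cdot\mathbb{P}(\hat p=p)\le C/n$.
Summing over $p<q$, we find $\E\alpha_{\hat p}\le\alpha_q+Cq/n$.

\emph{Too many predecessors.}
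Let $p\in\mathcal{P}_i$ satisfy $p\ge p_0:=1000(q+1+n\alpha_q)$, and rescale so that $\sigma_p=1$.
The entries of $\be_q-\be_p$ have variance at most $e^{\alpha_q}-1\le2\alpha_q$.
Except with probability $3e^{-cp}$,
\[
\|\be_q-\be_p\|_2^2\le4n\alpha_q\le0.004p,\qquad\|\bm\Pi_p\be_p\|_2^2\le1.1p,\qquad\RSS_p\ge0.7n.
\]
On this event, $\RSS_q-\RSS_p\le\|\bm\Pi_p\be_q\|_2^2\le1.24p$.
Then $\log(\RSS_q/\RSS_p)\le1.8p/n<2(p-q)/n$, so $\hat p\ne p$.
The set $\mathcal{P}_i$ consists of powers of two and at most two other values.
By \eqref{eq:moment} and the Cauchy--Schwarz inequality,
\[
\E\Gamma_{\hat p}\le\frac Cn\sum_{p\in\mathcal{P}_i}(p+1)\,\mathbb{P}(\hat p=p)^{1/2}\le\frac{Cp_0}n.
\]
Insert the two bounds into \eqref{eq:site} and sum over $i$.
\end{proof}

\subsection{The comparison theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:variance} gives $\varepsilon\ge c\,\bar b/n$.
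Assume $\varepsilon<\infty$, and fix an integer $m\ge2$.
Let $N_i$ count the variables within distance $2mr$ of $\bz_i$, including $i$.
Then
\[
\sum_iN_i\le\sum_{\|k-l\|_\infty\le2m}b_kb_l\le(4m+1)^Dd\,\bar b.
\]
The set $F=\{i:N_i>n/8\}$ therefore has $\#F\le Cm^Dd\,\bar b/n$.
Put $R_i=2mr$ for $i\notin F$ and $R_i=4r$ for $i\in F$.
At most $9^Db\le n/8$ variables lie within distance $4r$ of any location, so Proposition~\ref{prop:oracle} applies and gives
\[
d\,\risk(\cond)\le C\sum_i\beta_i(R_i)+Cm^Dd\,\bar b/n.
\]

Now apply Proposition~\ref{prop:screen} with $\bA=\bS$, so that $\bG=\nwp$.
Its left side is deterministic, and we take the expectation of its right side.
With $q=\#I_k\le n/4$, the mean of an inverse Wishart matrix and the concavity of $\log|\cdot|$ give
\[
\E\KL(\Sg_k,\bS_k)\le\frac{q(q+1)}{2(n-q-1)}\le\frac{Cq^2}n.
\]
Since $\sum_k(\#I_k)^2\le9^Dd\,\bar b$, we have $\E\mathcal{K}\le d\varepsilon+Cd\,\bar b/n$.
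Altogether,
\[
\risk(\cond)\le C\bigl(\varepsilon+m^D\bar b/n+e^{-cm}\bigr)\le C\bigl(m^D\varepsilon+e^{-cm}\bigr).
\]
Choose $m=2+\lceil c^{-1}\log(2+1/\varepsilon)\rceil$.
The last assertion of the theorem follows from $\varepsilon\ge c/n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:laplace}]
Fix a smooth even function $0\le\psi\le1$ that equals one on $[-\frac12,\frac12]^D$ and is supported in $[-1,1]^D$.
For $t\ge1$, the function $(1-\psi(\bz/t))e^{-\|\bz\|_2}$ is smooth.
Its derivatives up to order $D+1$ have $L^1$ norm at most $C_De^{-t/4}$.
The Fourier transform of $e^{-\|\bz\|_2}$ is a positive multiple of $(1+\|\bm\omega\|_2^2)^{-(D+1)/2}$.
Therefore the transforms of $\psi(\bz/t)e^{-\|\bz\|_2}$ and $e^{-\|\bz\|_2}$ have a ratio in $[1-\delta,1+\delta]$, where $\delta=C_De^{-t/4}$.

Take $t$ large enough that $\delta\le1/2$.
Let $\bL'$ be generated by $\phi(\bz)=\psi(\bz)e^{-t\|\bz\|_2}$ at radius $r=t\ell$.
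Then $(1-\delta)\bL\preceq\bL'\preceq(1+\delta)\bL$, and the same inequalities hold after a Schur product with $\bS$.
Using $\lambda\le2+2h(\lambda)$ to bound the trace term in $\KL$, we obtain
\[
\risk(\bL'\circ\bS)\le3\,\risk(\bL\circ\bS)+3\delta.
\]
Both integrals in Proposition~\ref{prop:kernel} are of order $t^{-D}$, so $\bL'$ is a taper with $a\ge c_Dt^{-D}$.
A cube of side $r$ contains at most $(t+2)^Db$ variables.

Choose $t$ to be a sufficiently large multiple of $\log n$.
The assumption on $n$ then allows us to apply Theorem~\ref{thm:main} to $\bL'$.
Its constants are polynomial in $1/a$, so
\[
\risk(\bL'\circ\bS)\ge c_Dt^{-K_D}/n\ge6\delta,\qquad
\risk(\cond)\le C_D\log^{K_D}(n)\,\risk(\bL'\circ\bS).
\]
The first bound implies $\risk(\bL'\circ\bS)\le6\,\risk(\bL\circ\bS)$, which completes the proof.
\end{proof}

\subsection{The two models}

\begin{proof}[Proof of Proposition~\ref{prop:gain}]
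The variables form a Markov chain, so $\beta_i(1)=0$.
Proposition~\ref{prop:oracle} gives $\risk(\cond)\le C/n$.

Now consider an NWP estimator with $72b\le n$, and set $s=\lfloor r\rfloor+1$.
Then $s\le b+2\le n/24$.
At most $3d/s$ cubes are occupied, so $\bar b\ge s/3$, and the risk is at least $cs/n$.
The estimator is diagonal on the variables $1,1+s,1+2s,\dots$, which form a Markov chain with correlation $e^{-s/\ell_0}$.
The last term in \eqref{eq:blocks} therefore gives
\[
\risk(\nwp)\ge\max\Bigl\{\frac{cs}n,\ \frac1{4s}\log\frac1{1-e^{-2s/\ell_0}}\Bigr\}.
\]
If $\ell_0\ge\sqrt n$, use the first bound for $s\ge\sqrt n$ and the second for $s<\sqrt n$.
As $\ell_0\to\infty$, the second bound diverges uniformly over $s\le n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
The eigenvalues of $\Sg$ lie in $[3/4,5/4]$.
Take $\bL=\bI/2$ and $\bB=\Sg-\bI/2$.
Both $\Sg$ and $\nwp$ are at least $\bI/4$, so
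\[
2\KL(\Sg,\nwp)\le\tr\bigl[((\nwp)^{-1}-\Sg^{-1})(\Sg-\nwp)\bigr]\le16\|\nwp-\Sg\|_{\rm F}^2=4\sum_i(\bS_{ii}-1)^2.
\]
Hence $\risk(\nwp)\le4/n$.

For the lower bound, set $s=\lfloor\log n/(4\log(8D))\rfloor$.
When $n$ is large, at least half of the locations have all coordinates greater than $s$.
Fix one such location $\bz_i$, and let $\bz_j$ be obtained by subtracting $s$ from its first coordinate.
At least $s^D-1$ predecessors of $i$ are strictly closer than $j$.
Thus every regression with $p<s^D$ omits $j$.

Invert the leading $i\times i$ submatrix of $\Sg$ by its Neumann series.
All terms are entrywise nonnegative, and the straight path from $i$ to $j$ contributes $(8D)^{-s}\ge n^{-1/4}$.
The true regression coefficient on $\xi_j$ therefore has magnitude at least $\frac34n^{-1/4}$.
Since $\Sg$ is well conditioned, $\alpha_p\ge c\,n^{-1/2}$ for every $p<s^D$.

For $p\ge s^D$, chi-square tail bounds give $\Gamma_p\ge Z_p/U_p\ge p/(8n)$ except with probability $3e^{-cp}$.
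For large $n$, these bounds hold simultaneously with probability at least $1/2$.
By \eqref{eq:site}, the expected contribution of variable $i$ is at least $c\min\{n^{-1/2},s^D/n\}\ge c_D\log^D(n)/n$.
All other contributions are nonnegative.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have compared Schur product localization with conditional localization, one covariance matrix at a time.
The two methods appear to rest on different assumptions, but in Kullback--Leibler loss the accuracy of a compactly supported taper already implies the screening effect.
As a result, for Gaussian samples and $n\ge C_Db$, a tuning-free MAP estimator comes within a factor $C\log^Dn$ of every NWP estimator \eqref{eq:nwp}.
It can also be better by an arbitrarily large factor.
This gives rigorous support to the suggestion of Webber and Morzfeld, although our prior differs from their quadratically constrained prior.

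Several questions remain open.
The example that attains the logarithmic factor uses a static term, and we do not know whether the factor is needed for a standard kernel with $\bB=\bm0$.
Our theorems do not cover the Gaussian kernel, or tapers selected from the same sample.
Finally, operational systems often have far more variables in a localization cube than ensemble members.
Theorem~\ref{thm:screen} holds in that regime, but Theorem~\ref{thm:main} does not apply.
A natural next step is to include observation noise and replace $b$ by a local effective dimension.

\end{document}
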